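# Non-Monotone Submodular Tree Knapsack: A Polylogarithmic Guarantee and the Optimal Value-Oracle Ratio in Terms of Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodular tree knapsack problem (STKP) models compressive summarization. It asks for rooted subtrees of a forest that fit a length budget and maximize a submodular function. For monotone objectives, Sakaue et al. (2018) proved the ratio $\frac12(1-e^{-1/\lambda})$, where $\lambda$ is the largest number of leaves of a tree. We remove the monotonicity assumption. For every nonnegative submodular objective given by a value oracle, a randomized polynomial-time algorithm respects the budget and attains expected ratio $\Omega(1/\log^2\lambda)$. On forests of height $d$ it attains $\Omega(\log d/d^2)$. Among algorithms making quasi-polynomially many value queries, the second bound is optimal up to a constant factor. The first is optimal up to a factor $O((\log\log\lambda)^5)$ for infinitely many $\lambda$. More generally, for monotonicity ratio at least $\mu$, the optimal ratio at height $d\ge2$ is $\Theta(\mu/d+\log d/d^2)$.

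## A STKP and main results

An instance of STKP consists of rooted trees $T_1,\dots,T_N$ with vertex set $V$, lengths $\ell_v\ge0$, a budget $L\ge0$, and a submodular function $g:2^V\to\mathbb R_{\ge0}$. A set $S\subseteq V$ is *closed* if it contains the parent of each of its non-root members. It is *feasible* if it is closed and
$$\ell(S):=\sum_{v\in S}\ell_v\le L.$$
The largest value of $g$ on a feasible set is denoted by $\mathrm{OPT}$.

Let $n:=|V|$, and let $P_v$ be the vertex set of the path from a root to $v$. The *height* is $d:=\max_v|P_v|$. Let $\lambda$ be the largest number of leaves of any $T_i$, and put $h:=\lceil\log_2\lambda\rceil+1$.

Following Mualem and Feldman (2022), we call $g$ *$\mu$-monotone*, for $\mu\in[0,1]$, if $g(B)\ge\mu g(A)$ whenever $A\subseteq B$. Every nonnegative function is $0$-monotone, and $\mu=1$ means monotone. Algorithms access $g$ through a value oracle. For running times, inputs and oracle values are rationals of polynomial bit length, and coins of rational bias are available.

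**Theorem 1.** *There is a randomized polynomial-time algorithm that always outputs a feasible set $Y$ and has the following guarantee. If $g$ is nonnegative, submodular and $\mu$-monotone, then*
$$\mathbb E\,g(Y)\ \ge\ \max\left\{\frac{1+\mu h}{25(h+1)^2},\ \frac{\log_2(d+1)+\mu d}{75\,d^2}\right\}\mathrm{OPT}.$$
*The algorithm does not need to know $\mu$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $\mu\in[0,1]$ and a randomized value-oracle algorithm that outputs feasible sets. Consider instances with a single tree and a nonnegative $\mu$-monotone submodular objective.*

*(a) Let $d\ge2$. If the algorithm makes at most $\exp(n^{1/(2d)})$ queries for all large $n$, then on some instance of height at most $d$ its expected ratio is at most*
$$C\left(\frac{\mu}{d}+\frac{\ln d}{d^2}\right).$$

*(b) If it makes at most $\exp((\ln n)^{O(1)})$ queries, then for infinitely many $\lambda$ there is an instance with $\lambda$ leaves on which its expected ratio is at most*
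$$C\left(\frac{\mu(\ln\ln\lambda)^2}{\ln\lambda}+\frac{(\ln\ln\lambda)^5}{\ln^2\lambda}\right).$$

### Earlier work

Sakaue et al. (2018) showed that a greedy choice of root paths achieves $\frac12(1-e^{-1/\lambda})\le1/(2\lambda)$ when $g$ is monotone and $g(\emptyset)=0$. Theorem 1 exceeds this number for $\lambda\ge2^7$ when $g$ is monotone, and for $\lambda\ge2^{12}$ with no monotonicity at all. Their algorithm is much faster than ours, and its guarantee is better for monotone $g$ and small $\lambda$.

For monotone $g$, logarithmic ratios also follow from work on orienteering. Let $k$ be the size of an optimal solution. Ghuge and Nagarajan (2020) obtain $\Omega(\log\log k/\log k)$ in quasi-polynomial time, and Belgi and Nutov (2026) obtain $\Omega(1/\log k)$ in polynomial time. The latter result concerns directed walks; it applies after adding a common root, charging $\ell_v$ for descending to $v$, and making ascents free. A logarithmic ratio at $\mu=1$ is therefore not what we claim as new.

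Without monotonicity, constant ratios are known at height one, which is the ordinary knapsack constraint (Lee et al., 2009). Gottschalk and Peis (2015) study non-monotone objectives on lattices under other hypotheses. We know of no earlier polylogarithmic guarantee for non-monotone STKP. Our theorems show that losing monotonicity, which costs a constant factor at height one, costs a factor $\Theta(d/\log d)$ at height $d$.

### Ideas and their sources

The usual remedy for non-monotonicity is to discard elements at random (Feige et al., 2011; Buchbinder et al., 2014). In a tree, discarding a vertex also discards its descendants, so a constant discard rate loses exponentially in the height. We use a small rate and let lower levels make up the lost probability.

The rounding is a damped version of that of Garg et al. (2000). It runs on a separator recursion in the spirit of Chekuri and Pál (2005) and Ghuge and Nagarajan (2020). The idea of extracting a linear upper bound on $g$ from a rounding is used, for monotone functions, by Rohwedder and Zenklusen (2026). Our main step is to obtain such a bound without monotonicity (Lemmas 5 and 6).

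The lower bound follows the symmetry-gap method (Feige et al., 2011; Vondrák, 2013). The lower half of the hard tree is modelled on the group Steiner instances of Halperin et al. (2007). The upper half supplies the additional factor $d/\log d$.

## B Submodularity on closed sets

Unions and intersections of closed sets are closed. In this section, $f$ is a real-valued submodular function on the closed sets of a rooted forest. If $f\ge0$, then $f$ is also subadditive: $f(A\cup B)\le f(A)+f(B)$.

**Lemma 1.** *Let $S,U_1,\dots,U_k$ be closed sets whose symmetric differences $S\triangle U_i$ are pairwise disjoint. Then*
$$f\Big(S\cup\bigcup_iU_i\Big)-f(S)\le\sum_i\big(f(S\cup U_i)-f(S)\big).\tag{A1}$$
*If $f\ge0$, then also*
$$\sum_i\big(f(S)-f(U_i)\big)\le2f(S).\tag{A2}$$

*Proof.* The sets $S\cup U_1\cup\dots\cup U_{i-1}$ and $S\cup U_i$ intersect in $S$. Applying submodularity to each such pair and summing gives (A1). Dually, $S\cap U_1\cap\dots\cap U_{i-1}$ and $S\cap U_i$ have union $S$, so (A1) also holds with intersections in place of unions.

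For $f\ge0$, these two inequalities give
$$\sum_i\big(f(S)-f(S\cup U_i)\big)\le f(S),\qquad\sum_i\big(f(S)-f(S\cap U_i)\big)\le f(S).$$
Adding them and using $f(S\cup U_i)+f(S\cap U_i)\le f(S)+f(U_i)$ proves (A2). ∎

The next lemma is the sampling bound of Buchbinder et al. (2014), in a form for closed sets.

**Lemma 2.** *Let $A$ be closed and $\delta\in[0,1]$. Let $X\supseteq A$ be a random closed set with $\Pr[v\in X]\le1-\delta$ for all $v\notin A$. Then*
$$\mathbb Ef(X)\ge\delta f(A)+(1-\delta)\min\{f(B):B\supseteq A\text{ closed}\}.$$

*Proof.* List the vertices outside $A$ as $v_1,\dots,v_k$ in nonincreasing order of $q_i:=\Pr[v_i\in X]$, with ancestors first in case of ties. Then each $A_i:=A\cup\{v_1,\dots,v_i\}$ is closed. By submodularity,
$$f(X)-f(A)=\sum_{i:v_i\in X}\big(f(X\cap A_i)-f(X\cap A_{i-1})\big)\ge\sum_{i:v_i\in X}\big(f(A_i)-f(A_{i-1})\big).$$
Put $q_0:=1$ and $q_{k+1}:=0$. Taking expectations gives $\mathbb Ef(X)\ge\sum_{i=0}^k(q_i-q_{i+1})f(A_i)$. This is a convex combination of values of closed supersets of $A$, in which $A$ itself has weight at least $\delta$. ∎

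## C Proof of Theorem 1

### Shallow instances

Call an instance *shallow* if $\ell(P_v)\le L/2$ for all $v$. We first reduce to this case.

Put $P_\bot:=\emptyset$. An *anchor* is an element $a\in V\cup\{\bot\}$ with $\ell(P_a)\le L$. It defines
$$L_a:=L-\ell(P_a),\qquad V_a:=\{v\notin P_a:\ell(P_v\setminus P_a)\le L_a/2\}.$$
Let $I_a$ be the instance on the forest induced by $V_a$, with budget $L_a$ and objective $g(P_a\cup\cdot)$. This instance is shallow, and its objective is nonnegative, submodular and $\mu$-monotone. Its trees have height at most $d$ and at most $\lambda$ leaves. If $A$ is feasible in $I_a$, then $P_a\cup A$ is feasible in the original instance.

**Lemma 3.** *Some $I_a$ has optimal value at least $\mathrm{OPT}/2$.*

*Proof.* Let $O$ be optimal. If $O=\emptyset$, take $a=\bot$. Otherwise choose $a\in O$ maximizing $\ell(P_a)$. If $O\setminus P_a\subseteq V_a$, we are done.

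The components of $O\setminus P_a$ have total length at most $L_a$, and a component not contained in $V_a$ has length greater than $L_a/2$. So there is exactly one such component, say $R$. The set $O\setminus(R\cup P_a)$ is feasible in $I_a$, with value $g(O\setminus R)$.

Let $a'\in P_a\cup\{\bot\}$ be the parent of the top vertex of $R$, with $a'=\bot$ if that vertex is a root. For $v\in R$, the sets $P_v\setminus P_{a'}$ and $P_a\setminus P_{a'}$ are disjoint subsets of $O\setminus P_{a'}$. By the choice of $a$, the first is no longer than the second. Hence $\ell(P_v\setminus P_{a'})\le L_{a'}/2$, and $R$ is feasible in $I_{a'}$.

Subadditivity gives $g(O)\le g(O\setminus R)+g(P_{a'}\cup R)$, so one of $a$ and $a'$ works. ∎

Until Algorithm 1 is stated, the instance is assumed to be shallow and nonempty, with $d$ and $\lambda$ serving as upper bounds.

**Lemma 4.** *Every closed set $S$ can be written in polynomial time as a union of $k\le n$ feasible sets. Here $k\le1+2\ell(S)/L$ if $L>0$, and $k=1$ if $L=0$.*

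*Proof.* If $S=\emptyset$ or $L=0$, then $S$ is itself feasible. Otherwise list $S$ in depth-first preorder. Cut the list greedily into maximal consecutive blocks whose length, excluding the first vertex, is at most $L/2$.

Let $I$ be a block with first vertex $v$. The descendants of any vertex are consecutive in preorder, so every ancestor of a member of $I$ lies in $I\cup P_v$. Thus $I\cup P_v$ is closed and has length at most $L$.

Each block except the last, with its first vertex replaced by the first vertex of the next block, has length greater than $L/2$. These modified blocks are disjoint, which bounds $k$. ∎

### Pieces and options

A *piece* is a nonempty connected vertex set $Q$, regarded as a rooted tree of its own. An *option* $o$ of $Q$ consists of a set $K_o$ closed in $Q$ and a family $\mathrm{sub}(o)$ of disjoint pieces in $Q\setminus K_o$. It *generates* the sets
$$K_o\cup\bigcup_{Q'\in\mathrm{sub}(o)}A_{Q'},\qquad A_{Q'}\text{ closed in }Q'.$$
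We use two schemes for assigning a family $\mathrm{opt}(Q)$ of options to a piece.

*Height scheme.* There is one option. Its set $K_o$ consists of the root of $Q$, and $\mathrm{sub}(o)$ consists of the components of $Q\setminus K_o$.

*Leaf scheme.* If $Q$ has one leaf, each nonempty closed subset of $Q$ is an option with no sub-pieces. If $Q$ has $k\ge2$ leaves, let $c$ be the deepest vertex whose subtree $Q_c$ contains more than $k/2$ of them. The options are the following.

- $K_o$ is the path from the root of $Q$ to $c$, and $\mathrm{sub}(o)$ consists of the components of $Q\setminus K_o$.
- If $c$ is not the root, there is a second option with $K_o=\emptyset$ and $\mathrm{sub}(o)=\{Q\setminus Q_c\}$.

In both schemes, every generated set is closed in $Q$, and every nonempty closed subset of $Q$ is generated by some option.

Start from a root option $o_0$ at level $0$, with $K_{o_0}=\emptyset$ and with the trees of the forest as sub-pieces. Applying a scheme recursively yields a tree in which options and pieces alternate. The sub-pieces of a level-$(j-1)$ option, and their options, have level $j$. Different nodes of this tree are treated as distinct even if they carry the same vertex set. Let $M$ be the number of options.

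The height scheme has levels at most $d$, and $M=n+1$. In the leaf scheme, a sub-piece has at most $\lceil k/2\rceil$ leaves, because deleting $Q_c$ creates at most one new leaf. Hence its levels are at most $h$. The level-$j$ pieces have total size at most $2^{j-1}n$, and $|\mathrm{opt}(Q)|\le|Q|$, so $M\le4\lambda n$.

Write $x(Q):=\sum_{o\in\mathrm{opt}(Q)}x_o$. Let $\mathcal X\subseteq[0,1]^M$ be the polytope defined by
$$x_{o_0}=1,\qquad x(Q)\le x_\alpha\ \text{ for all options $\alpha$ and }Q\in\mathrm{sub}(\alpha),\qquad\sum_o\ell(K_o)x_o\le L.$$

A feasible set $O$ determines a family of *used* options. The option $o_0$ is used. For each sub-piece $Q$ of a used option with $O\cap Q\ne\emptyset$, we use one option that generates $O\cap Q$. Then $O$ is the disjoint union of the sets $K_o$ over the used options, so their indicator vector $x^O$ lies in $\mathcal X$.

### Damped rounding

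The parameters are
$$\begin{array}{lll}\text{leaf scheme:}&\delta:=\dfrac1{h+1},&\Gamma:=4(h+1),\\[2ex]\text{height scheme:}&\delta:=\dfrac{\lceil\log_2(d+1)\rceil}{2d},&\Gamma:=6d.\end{array}$$
In both cases $\delta\le1/2$. Put $\nu:=\delta+(1-\delta)\mu$.

Given $x\in\mathcal X$, set $y_{o_0}:=1$. For $Q\in\mathrm{sub}(\alpha)$ and $o\in\mathrm{opt}(Q)$, set
$$y_o:=x_o\min\left\{1,\frac{(1-\delta)y_\alpha}{x(Q)}\right\},\qquad p_o:=\frac{y_o}{y_\alpha}.$$
Either quantity is taken to be $0$ if its denominator vanishes. We have $\sum_{o\in\mathrm{opt}(Q)}p_o\le1-\delta$. Since $x(Q)\le x_\alpha$, induction gives, for $o$ at level $j$,
$$(1-\delta)^jx_o\le y_o\le x_o.\tag{A3}$$

Every piece $Q$ independently *selects* option $o$ with probability $p_o$, and selects nothing with the remaining probability. Define, from the bottom up,
$$S_o:=K_o\cup\bigcup_{Q'\in\mathrm{sub}(o)}S_{Q'},\qquad S_Q:=\begin{cases}S_o&\text{if $Q$ selects $o$},\\\emptyset&\text{if $Q$ selects nothing}.\end{cases}$$
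The rounded set is $S:=S_{o_0}$, and it is closed. An option is *active* if it and all its ancestor options, other than $o_0$, are selected. This has probability $y_o$, so
$$\mathbb E\,\ell(S)=\sum_oy_o\ell(K_o)\le L.\tag{A4}$$

We next attach a *context* $C_Q$ to each piece. Regard $o_0$ as an option of $V$, and put $C_V:=\emptyset$. For $o\in\mathrm{opt}(Q)$ and $Q'\in\mathrm{sub}(o)$, put
$$C_{Q'}:=C_Q\cup K_o\cup\bigcup_{Q''\in\mathrm{sub}(o)\setminus\{Q'\}}S_{Q''}.$$
Three properties follow by induction.

- $C_Q$ is disjoint from $Q$, and $C_Q\cup A$ is closed whenever $A$ is closed in $Q$.
- $C_Q$ does not depend on the selections made at $Q$, at its ancestors, or at its descendants.
- If $o\in\mathrm{opt}(Q)$ is active, then $S=C_Q\cup S_o$.

Finally, define a random vector $w\ge0$. Put $w_{o_0}:=g(S)$, and for every other option $o\in\mathrm{opt}(Q)$ put
$$m_o:=g(C_Q\cup S_o)-\min_{A\text{ closed in }Q}g(C_Q\cup A),\qquad w_o:=(1-p_o)m_o.$$

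The following lemma is the central step. Although damping occurs at every level, the factor $\nu$ is lost only once.

**Lemma 5.** *For every $x\in\mathcal X$ and every feasible $O$, we have $\mathbb E[w\cdot x^O]\ge\nu\,g(O)$.*

*Proof.* The function $f_Q(A):=\mathbb E\,g(C_Q\cup A)$ is deterministic and submodular on the closed subsets of $Q$.

Let $u$ be either a used option of $Q$, or the piece $Q$ itself when $Q$ is a sub-piece of a used option. We construct a random set $X_u$, closed in $Q$ and coupled with a copy of $S_u$, such that:

1. $X_u\supseteq S_u\cup(O\cap Q)$;
2. $\Pr[v\in X_u]\le1-\delta$ for all $v\in Q\setminus O$;
3. $\mathbb E[f_Q(X_u)-f_Q(S_u)]\le\sum\mathbb Ew_{o'}$, where the sum is over the used options $o'$ strictly below $u$.

The construction proceeds from the bottom up.

*Case 1: $u=o$ is a used option of $Q$.* Let $\mathrm{sub}(o)=\{Q_1,\dots,Q_k\}$, where $k=0$ is allowed. Take the pairs $(S_{Q_i},X_{Q_i})$ independently, and put $X_o:=K_o\cup\bigcup_iX_{Q_i}$. Properties 1 and 2 hold because $o$ generates $O\cap Q$. By (A1), independence, and the definition of $C_{Q_i}$,
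$$\begin{aligned}\mathbb E[f_Q(X_o)-f_Q(S_o)]&\le\sum_i\mathbb E[f_Q(S_o\cup X_{Q_i})-f_Q(S_o)]\\&=\sum_i\mathbb E[f_{Q_i}(X_{Q_i})-f_{Q_i}(S_{Q_i})].\end{aligned}$$
This gives property 3.

*Case 2: $u=Q$ and $O\cap Q=\emptyset$.* Take $X_Q:=S_Q$. Property 2 holds because $Q$ selects nothing with probability at least $\delta$. The other two are immediate.

*Case 3: $u=Q$ and $Q$ has a used option $o$.* Let $B$ minimize $f_Q$ among the closed supersets of $O\cap Q$ in $Q$. Let $f_Q^{\min}$ be the minimum of $f_Q$ over all closed subsets of $Q$. Lemma 2, applied to $X_o$, gives
$$\delta f_Q(O\cap Q)+(1-\delta)f_Q(B)\le\mathbb Ef_Q(X_o).\tag{A5}$$
Define $X_Q$ according to the selection at $Q$.

- If $Q$ selects $o$, let $(S_Q,X_Q):=(S_o,X_o)$, where the latter pair is independent of the selection.
- Inside the event that $Q$ selects nothing, use an extra coin to choose an event of probability $\delta(1-p_o)$. On it, let $X_Q:=O\cap Q$.
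- On the remaining event, which has probability $(1-\delta)(1-p_o)$, let $X_Q:=B\cup S_Q$.

Property 1 is clear. A vertex of $Q\setminus O$ is absent from $X_Q$ with probability at least $p_o\delta+\delta(1-p_o)=\delta$, which is property 2.

On the last two events we have $X_Q=U\cup S_Q$, with $U=O\cap Q$ and $U=B$ respectively. There,
$$f_Q(X_Q)-f_Q(S_Q)\le f_Q(U)-f_Q(U\cap S_Q)\le f_Q(U)-f_Q^{\min}.$$
Together with (A5), this yields
$$\begin{aligned}\mathbb E[f_Q(X_Q)-f_Q(S_Q)]&\le p_o\mathbb E[f_Q(X_o)-f_Q(S_o)]+(1-p_o)\big(\mathbb Ef_Q(X_o)-f_Q^{\min}\big)\\&=\mathbb E[f_Q(X_o)-f_Q(S_o)]+(1-p_o)\big(\mathbb Ef_Q(S_o)-f_Q^{\min}\big).\end{aligned}$$
The sets $C_Q$ and $S_o$ are independent, and $f_Q^{\min}\ge\mathbb E\min_Ag(C_Q\cup A)$. So the last term is at most $\mathbb Ew_o$, and property 3 follows.

At the root we have $f_V=g$ and $w_{o_0}=g(S)$. Property 3 therefore reads $\mathbb Eg(X_{o_0})\le\mathbb E[w\cdot x^O]$. Lemma 2 and $\mu$-monotonicity give $\mathbb Eg(X_{o_0})\ge\nu g(O)$. ∎

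**Lemma 6.** *For every $x\in\mathcal X$, we have $\mathbb E[w\cdot x]\le\Gamma\,\mathbb Eg(S)$.*

*Proof.* Fix a level $j\ge1$ and an outcome of the rounding. The active options at level $j$ belong to pairwise disjoint pieces. For each of them, $m_o=g(S)-g(U)$ for a closed set $U$ that differs from $S$ only inside that piece. By (A2), these values $m_o$ sum to at most $2g(S)$.

Whether $o\in\mathrm{opt}(Q)$ is active depends only on the selections at $Q$ and its ancestors. It is therefore independent of $m_o$, and
$$\sum_{o\text{ at level }j}y_o\,\mathbb Em_o\le2\,\mathbb Eg(S).$$
Consequently, if $x_o(1-p_o)\le c_jy_o$ for all $o$ at level $j$, then
$$\mathbb E[w\cdot x]\le\Big(1+2\sum_jc_j\Big)\mathbb Eg(S).\tag{A6}$$
We evaluate this using the identity $\sum_{j=1}^k\delta(1-\delta)^{-j}=(1-\delta)^{-k}-1$.

In the leaf scheme, (A3) allows $c_j=(1-\delta)^{-j}$. Since $(1-\delta)^{-h}\le e$, the factor in (A6) is at most $1+2(e-1)(h+1)\le4(h+1)$.

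In the height scheme, each piece has a single option. Hence either $y_o=x_o$ or $p_o=1-\delta$, and (A3) allows $c_j=1+\delta(1-\delta)^{-j}$. Because $1-\delta\ge4^{-\delta}$ on $[0,1/2]$,
$$(1-\delta)^{-d}\le2^{\lceil\log_2(d+1)\rceil}\le2d.$$
The factor in (A6) is then at most $1+2(3d-1)\le6d$. ∎

### The algorithm

The vector $w$ depends on the point $x$ being rounded, so we choose the points by online linear optimization. We use the following regret bound (Shalev-Shwartz, 2012, Theorem 2.11). Let $\hat w^1,\hat w^2,\dots$ be arbitrary vectors and let $\eta>0$. If
$$x^t:=\operatorname*{argmax}_{x\in\mathcal X}\Big(\eta\sum_{s<t}\hat w^s\cdot x-\tfrac12\|x\|_2^2\Big),\tag{A7}$$
then every $x^*\in\mathcal X$ satisfies
$$\sum_t\hat w^t\cdot(x^*-x^t)\le\frac{\|x^*\|_2^2}{2\eta}+\eta\sum_t\|\hat w^t\|_2^2.\tag{A8}$$

**Algorithm 1.** For each anchor $a$ and each of the two schemes, run the following steps on $I_a$. Within the steps, $V$, $n$, $g$ and $P_v$ refer to $I_a$.

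1. Let $\Delta$ be the maximum of $g(\emptyset)$ and all $g(P_v)$. If $V=\emptyset$ or $\Delta=0$, record $\emptyset$ and end this run.
2. Set $\tau:=\lceil25n(\Gamma+3M)/\delta\rceil$ and $\eta:=1/(n\Delta\tau)$.
3. For $t=1,\dots,\tau^2$:
   - Compute $x^t$ by (A7), and round it with fresh randomness to obtain $S^t$ and $w^t$.
   - Obtain $\hat w^t$ by rounding each entry of $w^t$ up to a multiple of $\Delta/\tau$.
   - Split $S^t$ by Lemma 4 and record the resulting feasible sets.

Over all runs and all recorded sets $A$, output the best set $P_a\cup A$.

**Theorem 1 (restated).** *Algorithm 1 runs in polynomial time and outputs a feasible set. For nonnegative $\mu$-monotone submodular $g$, its expected ratio is at least both $(1+\mu h)/(25(h+1)^2)$ and $(\log_2(d+1)+\mu d)/(75d^2)$.*

*Proof.* Feasibility follows from Lemma 4. The numbers of runs, rounds and options are polynomial. Computing $m_o$ is submodular minimization over an explicitly described family closed under union and intersection, which takes polynomial time (Schrijver, 2000). Problem (A7) is a convex quadratic program, and rounding $w^t$ to $\hat w^t$ keeps its encoding length polynomial. It is therefore solvable in polynomial time (Kozlov et al., 1980).

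Fix a run, and let $O$ be optimal for its shallow instance. Subadditivity gives $g(A)\le n\Delta$ for every closed $A$ when $n\ge1$. A run that ends in Step 1 is thus optimal, so assume that the run continues. Then $\Delta\le g(O)$, and all entries of $w^t$ and $\hat w^t$ lie in $[0,n\Delta]$.

By (A8) and the rounding error,
$$\frac1{\tau^2}\sum_tw^t\cdot(x^O-x^t)\le\frac{3Mn\Delta}{2\tau}+\frac{M\Delta}{\tau}\le\frac{3Mn}{\tau}g(O).$$
Lemmas 5 and 6 hold in each round conditionally on the past. Hence
$$\nu g(O)\le\Gamma\,\mathbb E\Big[\frac1{\tau^2}\sum_tg(S^t)\Big]+\frac{3Mn}{\tau}g(O).\tag{A9}$$

Let $A^*$ be the best set recorded in this run, and let $k_t$ be the number of parts of $S^t$. Subadditivity gives $g(S^t)\le k_tg(A^*)$. By (A4) and Lemma 4, $\mathbb E[k_t\mid\text{past}]\le3$. Put
$$\xi:=\frac1{\tau^2}\sum_t\big(k_t-\mathbb E[k_t\mid\text{past}]\big).$$
The summands are martingale differences bounded by $n$, so $\mathbb E|\xi|\le(\mathbb E\xi^2)^{1/2}\le n/\tau$. Since $g(A^*)\le g(O)$,
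$$\mathbb E\Big[\frac1{\tau^2}\sum_tg(S^t)\Big]\le3\,\mathbb Eg(A^*)+\frac n\tau g(O).\tag{A10}$$

The choice of $\tau$ gives $n(\Gamma+3M)/\tau\le\nu/25$. So (A9) and (A10) imply $\mathbb Eg(A^*)\ge\frac{8\nu}{25\Gamma}g(O)$. By Lemma 3, the algorithm has expected ratio at least $4\nu/(25\Gamma)$ for each scheme.

In the leaf scheme, $\nu=(1+\mu h)/(h+1)$. In the height scheme, $\nu\ge\delta+\mu/2\ge(\log_2(d+1)+\mu d)/(2d)$. Substituting the values of $\Gamma$ gives the two bounds. ∎

## D Proof of Theorem 2

Auxiliary notation in this section is independent of Section C, and all implied constants are absolute. Fix an integer $H\ge8$, and put
$$\kappa:=1/H,\qquad\gamma:=1/\ln H,\qquad\rho:=1-\gamma\in[1/2,1).$$
Let $\pi_1:=\kappa$ and $\pi_0:=1-\kappa$. For positive vectors $y=(y_0,y_1)$ and $z=(z_0,z_1)$, write $\bar y:=\pi_0y_0+\pi_1y_1$, and define $\bar z$ in the same way. Their imbalance is measured by
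$$s:=y_1/\bar y-1,\qquad t:=z_1/\bar z-1,\qquad r:=\sqrt{s^2+t^2}.$$

### A smoothed product

**Lemma 7.** *There are $r_0\in(0,1/2)$ with $\ln(1/r_0)=\Theta(\ln^2H)$ and a smooth positive function $\Psi(y,z)$ on $(0,\infty)^4$ with the following properties.*

1. *All first partial derivatives are nonnegative. For all $i,j\in\{0,1\}$, we have $\Psi_{y_iy_j}\le0$, $\Psi_{z_iz_j}\le0$ and $\Psi_{y_iz_j}\ge0$.*
2. *$\Psi(\alpha y,\beta z)=(\alpha\beta)^\rho\Psi(y,z)$ for $\alpha,\beta>0$.*
3. *$\Psi=(\bar y\bar z)^\rho$ if $r\le r_0$, and $\Psi\ge\frac\kappa2(y_1z_1)^\rho$ if $r\ge1/2$.*

*Proof.* Both $\Psi^0:=(\bar y\bar z)^\rho$ and $\Psi^1:=\sum_i\pi_i(y_iz_i)^\rho$ have properties 1 and 2. We interpolate slowly between them.

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For an absolute constant $C_1\ge1$ chosen below, put
$$A:=\ln(1+H/2),\qquad W:=C_1A/\gamma,\qquad r_0:=e^{-W}/2,$$
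$$\theta(r):=\kappa\Big(\exp\big(A\,\chi(W^{-1}\ln(r/r_0))\big)-1\Big),\qquad\theta(0):=0.$$
Then $0\le\theta\le1/2$, with $\theta=0$ on $[0,r_0]$ and $\theta=1/2$ on $[1/2,\infty)$. Differentiating with respect to $\ln r$ gives
$$|r\theta'|+|r^2\theta''|=O\big(\gamma(\theta+\kappa)/C_1\big).\tag{A11}$$

Define $\Psi:=\Psi^0+\theta(r)(\Psi^1-\Psi^0)$. Properties 2 and 3 are immediate. Property 1 needs checking only for $r_0\le r\le1/2$. By property 2, it suffices to check it at points with $\bar y=\bar z=1$. All four coordinates of such a point lie in $[1/2,3/2]$.

We have $\Psi^1-\Psi^0=\kappa\Psi^0G(s,t)$, where
$$G(s,t):=\big((1+s)(1+t)\big)^\rho-1+(H-1)\Big[\big((1-\tfrac s{H-1})(1-\tfrac t{H-1})\big)^\rho-1\Big].$$
The function $G$ and its gradient vanish at the origin, and its second derivatives are $O(1)$ for $r\le1/2$. Hence $G=O(r^2)$ and $\nabla G=O(r)$.

From now on, derivatives are taken in $(y,z)$. At the points in question, the first two derivatives of $s$, $t$ and $\Psi^0$ are $O(1)$. It follows that
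$$\Psi^1-\Psi^0=O(\kappa r^2),\quad\nabla(\Psi^1-\Psi^0)=O(\kappa r),\quad\nabla r=O(1),\quad\nabla^2r=O(1/r).$$
By the product rule and (A11), every first or second partial derivative $\partial$ satisfies
$$\partial\Psi=(1-\theta)\,\partial\Psi^0+\theta\,\partial\Psi^1+O\big(\gamma\kappa(\theta+\kappa)/C_1\big).\tag{A12}$$

Both main terms have the required sign, and it remains to bound their size. The derivatives of $\Psi^0$ are
$$\Psi^0_{y_i}=\Psi^0_{z_i}=\rho\pi_i,\qquad\Psi^0_{y_iy_j}=\Psi^0_{z_iz_j}=-\rho\gamma\pi_i\pi_j,\qquad\Psi^0_{y_iz_j}=\rho^2\pi_i\pi_j.$$
They have magnitude $\Omega(\gamma\kappa)$, except for the second derivatives with $i=j=1$. For those, $|\partial\Psi^0|=\Omega(\gamma\kappa^2)$ and $|\partial\Psi^1|=\Omega(\gamma\kappa)$. In every case, the sum of the main terms in (A12) has magnitude $\Omega(\gamma\kappa(\theta+\kappa))$. A sufficiently large $C_1$ therefore gives property 1. ∎

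### The instance

Put
$$\sigma:=H^{-3},\qquad\omega:=\max\{\mu,\sigma\},\qquad\varepsilon:=\sigma r_0/2.$$
Let $b\ge(H/\varepsilon^2)^2$ be a multiple of $2H$. Take the complete $b$-ary tree with depths $0,\dots,2H+1$. Its height is $2H+2$, it has $\lambda=b^{2H+1}$ leaves, and $n\le b^{2H+2}$.

Vertices of depth at most $H$ have length $0$. Vertices of depth $H+1+i$ have length $(2/b)^i$. The budget is $L:=2b^{H+1}$.

Each vertex of depth at most $H$ *marks* exactly $b/H$ of its children. Every other non-leaf vertex marks exactly $b/2$. The marked sets are uniform and independent, and they affect only the objective.

Let $\varphi(\alpha):=2\alpha-\alpha^2$. For $\alpha_0,\alpha_1\in[0,1]$, define
$$\Phi(\alpha_0,\alpha_1):=\varphi\Big(\frac{\alpha_0+\alpha_1}2\Big)+\Big(\max\Big\{0,\frac{|\alpha_1-\alpha_0|}2-\varepsilon\Big\}\Big)^2.$$
Then $0\le\Phi\le\alpha_0+\alpha_1-\alpha_0\alpha_1\le1$.

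For $S\subseteq V$ and $v$ of depth at least $H+1$, we define $F_v(S)\in[0,1]$ recursively. At a leaf, $F_v(S):=\mathbf 1[v\in S]$. Otherwise $F_v(S):=\Phi(\alpha_0,\alpha_1)$, where $\alpha_0$ and $\alpha_1$ are the averages of $F$ over the unmarked and the marked children of $v$.

For $u$ of depth less than $H$, we use four statistics of $S$.

- $Y^u_0$ and $Y^u_1$ are the fractions of the unmarked and the marked children of $u$ that are *missing* from $S$.
- $Z^u_0$ and $Z^u_1$ are the averages of $F_q(S)$ over the unmarked and the marked descendants $q$ of $u$ at depth $H+1$.

Put $y^u_i:=\omega+(1-\omega)Y^u_i$ and $z^u_i:=\sigma+Z^u_i$. The objective is
$$g(S):=\frac1H\sum_{j=0}^{H-1}b^{-j}\sum_{u\text{ at depth }j}\Psi(y^u,z^u).$$

**Lemma 8.** *For every marking, $g$ is nonnegative, submodular and $\mu$-monotone.*

*Proof.* We use a composition rule. Consider set functions that depend on pairwise disjoint sets of vertices. Suppose each is of one of two kinds: nondecreasing submodular, or nonincreasing modular. Substitute them into an outer function that is nondecreasing and concave in each argument. Suppose each partial derivative is nonincreasing in arguments of the same kind and nondecreasing in arguments of the other kind. Then the composite is submodular.

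To see this, consider the second difference for adding two vertices. If they affect the same argument, use that a nondecreasing concave function of a set function of either kind is submodular. If they affect different arguments, the second difference is a mixed difference of the outer function, and it is nonpositive by assumption.

The function $\Phi$ is continuously differentiable, and its partial derivatives are at least $1-\max\{\alpha_0,\alpha_1\}\ge0$. It is piecewise quadratic, with second partial derivatives in $\{-1,-1/2,0\}$. By the rule and induction, every $F_v$ is nondecreasing and submodular.

Thus $z^u_0,z^u_1$ are nondecreasing and submodular, while $y^u_0,y^u_1$ are nonincreasing and modular. These four functions depend on disjoint vertex sets. Lemma 7 and the rule show that $g$ is nonnegative and submodular.

For $S\subseteq S'$, we have $y^u(S')\ge\omega\,y^u(S)$ and $z^u(S')\ge z^u(S)$ coordinatewise. Lemma 7 gives $g(S')\ge\omega^\rho g(S)\ge\mu g(S)$. ∎

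**Lemma 9.** *For every marking, $\mathrm{OPT}\ge1/(64H)$.*

*Proof.* Build $O$ from the root. At each member of depth less than $H$, take all unmarked children. At each member of depth at least $H$, take all marked children. The set $O$ has at most $\kappa b^{H+1}$ vertices at depth $H+1$, and each is the root of a subtree of $O$ of length $H+1$. So $O$ is feasible.

We have $\Phi(0,0)=0$ and $\Phi(0,\alpha)\ge(1-\varepsilon)\alpha$. Hence a vertex $q$ at depth $H+1$ has $F_q(O)\ge(1-\varepsilon)^H\ge1/2$ if $q\in O$, and $F_q(O)=0$ otherwise.

For $u\in O$ of depth less than $H$, it follows that
$$y_1^u=1,\qquad Z_0^u=0,\qquad Z_1^u\ge\tfrac12(1-\kappa)^H\ge\tfrac18.$$
Therefore $z_1^u/\bar z^u=(\sigma+Z^u_1)/(\sigma+\kappa Z^u_1)\ge3/2$, so $r\ge1/2$. Lemma 7 gives $\Psi(y^u,z^u)\ge\kappa/16$. At each depth $j<H$, the fraction of vertices in $O$ is $(1-\kappa)^j\ge1/4$, and the bound follows. ∎

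We compare $g$ with a function that ignores the marks. Let $F^0_v:=F_v$ at leaves. At other vertices of depth at least $H+1$, let $F^0_v$ be $\varphi$ applied to the average of $F^0$ over all children. For $u$ of depth less than $H$, let $Y^u$ be the fraction of all its children missing from $S$. Let $Z^u$ be the average of $F_q^0(S)$ over all its descendants at depth $H+1$. Define
$$g^0(S):=\frac1H\sum_{j=0}^{H-1}b^{-j}\sum_{u\text{ at depth }j}\Big(\big(\omega+(1-\omega)Y^u\big)(\sigma+Z^u)\Big)^\rho.$$

**Lemma 10.** *Every feasible $S$ satisfies $g^0(S)=O(\mu/H^2+\ln H/H^3)$.*

*Proof.* We first treat the lower half of the tree. Let $v$ have depth $2H+1-k$, where $0\le k\le H$. Let $c_v$ be the length of the part of $S$ in the subtree of $v$, divided by $\ell_v$. We claim that
$$F_v^0(S)\le\frac{4c_v}{(k+2)^2}.$$
Both sides vanish if $v\notin S$, since $S$ is closed. The claim is also clear for $k=0$.

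Otherwise $c_v-1$ is twice the average of $c$ over the children of $v$. Apply the tangent bound $\varphi(\alpha)\le\beta^2+2(1-\beta)\alpha$ with $\beta=2/(k+2)$. By induction,
$$F_v^0(S)\le\frac4{(k+2)^2}+\frac k{k+2}\cdot\frac{4(c_v-1)}{(k+1)^2}\le\frac{4c_v}{(k+2)^2},$$
which proves the claim.

Let $u_0,\dots,u_H,q$ be a uniformly random path from the root to depth $H+1$. The budget gives $\mathbb Ec_q\le2$, so
$$\mathbb EF_q^0(S)\le8/H^2.\tag{A13}$$

For the upper half, put $J:=\sum_{j<H}Y^{u_j}$. Since $S$ is closed and $(1-Y)e^Y\le1$, the sequence
$$\mathbf 1[u_k\in S]\exp\Big(\sum_{j<k}Y^{u_j}\Big),\qquad k=0,\dots,H,$$
is a supermartingale. Hence $\mathbb E[\mathbf 1[u_H\in S]e^J]\le1$. We also have $F_q^0(S)\le\mathbf 1[u_H\in S]$ and $J\le2\ln H+e^J/H^2$. With (A13), these give
$$\mathbb E[J\,F_q^0(S)]\le\frac{16\ln H+1}{H^2}.\tag{A14}$$

Both factors in each summand of $g^0$ are at least $\sigma$, and $\sigma^{-2\gamma}=e^6$. So the summand for $u$ is at most $e^6\big(\sigma+(\omega+Y^u)Z^u\big)$. Averaging yields
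$$g^0(S)\le e^6\Big(\sigma+\omega\,\mathbb EF_q^0(S)+\frac1H\mathbb E[J\,F_q^0(S)]\Big).$$
Now substitute (A13) and (A14). ∎

**Lemma 11.** *For each fixed $S\subseteq V$, we have $\Pr[g(S)\ne g^0(S)]\le2ne^{-2\sqrt b}$ over the random marks.*

*Proof.* Assign the number $\mathbf 1[v\notin S]$ to each vertex $v$ of depth at most $H$, and the number $F_v^0(S)$ to every other vertex. These numbers lie in $[0,1]$ and do not depend on the marks.

By Hoeffding (1963), the mean of $k$ samples drawn without replacement from numbers in $[0,1]$ differs from the population mean by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2k}$. Here $k\ge b/H$, so $\varepsilon^2k\ge\sqrt b$. Except with the stated probability, at every non-leaf vertex the average over the marked children is within $\varepsilon$ of the average over all children.

On this event, induction from the leaves shows that the second term of $\Phi$ always vanishes, so $F_v(S)=F^0_v(S)$. Consequently, for $u$ of depth less than $H$,
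$$\bar y^u=\omega+(1-\omega)Y^u,\qquad\bar z^u=\sigma+Z^u,\qquad|y_1^u-\bar y^u|\le\varepsilon.$$
Averaging over the depth-$H$ descendants of $u$ also gives $|z_1^u-\bar z^u|\le\varepsilon$. Since $\bar y^u,\bar z^u\ge\sigma$, we get $r\le\sqrt2\,\varepsilon/\sigma\le r_0$. Lemma 7 now gives $g(S)=g^0(S)$. ∎

**Proof of Theorem 2.** Suppose the algorithm makes at most $e^{\sqrt b}$ queries on this tree. Fix its random bits and run it against $g^0$, allowing that many queries. Its queries and its output do not depend on the marks. By Lemma 11, $g$ and $g^0$ agree on all these sets except with probability $4ne^{-\sqrt b}$.

This probability is at most $H^{-2}$. Indeed, $b\ge H^{14}$, so
$$\ln(4nH^2)\le(2H+3)\ln b\le12Hb^{1/4}\le\sqrt b.$$

When the two functions agree on these sets, the run against $g$ is identical, and Lemmas 9 and 10 bound its ratio. Otherwise its ratio is at most $1$. Averaging over the random bits and the marks, we find a marking on which the expected ratio is
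$$O\Big(\frac\mu H+\frac{\ln H}{H^2}\Big).\tag{A15}$$

For (a), the cases $d<18$ are absorbed into $C$. For $d\ge18$, take $H:=\lfloor d/2\rfloor-1$ and let $b$ be large. The height is at most $d$, and $n^{1/(2d)}\le\sqrt b$, so (A15) applies.

For (b), take the least admissible $b$ and let $H$ grow. Then $\ln b=\Theta(\ln^2H)$, and both $\ln n$ and $\ln\lambda$ are $\Theta(H\ln^2H)$. Hence $\sqrt b$ eventually exceeds every fixed power of $\ln n$, and (A15) applies. Substituting $H=\Theta(\ln\lambda/(\ln\ln\lambda)^2)$ gives the stated bound. ∎

The hard objective above is real-valued, but Theorem 2 also holds for rational values of $O(\log n)$ bits. A rounding device that also appears in arXiv:2612.11684 replaces $g(S)$ by
$$n^{-3}\big(\lfloor n^3g(S)\rfloor+|S|(2n-|S|)\big),$$
and $g^0$ likewise. The term $|S|(2n-|S|)$ has first differences at least $1$ and second differences $-2$, so submodularity and $\mu$-monotonicity are preserved. Values change by at most $1/n\le H^{-3}$, which does not affect (A15). Thus both theorems hold in the same computational model.
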